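\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defini}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bxi}{\bm{\xi}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Convergence of Finite-Averaging AIMD for Multiple Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who share several divisible resources can regulate their demands with a randomized additive-increase and multiplicative-decrease (AIMD) algorithm, in which the probability of backing off depends on average allocations over a finite window. Alam, Wirth, Yu, and Shorten modeled this algorithm as a Markov chain with place-dependent probabilities. Their main theorem says that the chain has a unique invariant measure and the ergodic property. We give a self-contained proof that rests on one inequality: for the distance $1-e^{-K\norm{\z-\w}}$, a fixed power of the transition operator is a strict contraction. The proof uses no ergodic theorem and no result on iterated function systems. It covers any number of resources, needs no monotonicity of the back-off probabilities, and gives a geometric rate. We also make explicit what the Markov model requires of the order of capacity events.
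\end{abstract}

\section{Introduction}

A basic problem of social choice is to divide several resources among agents who keep their costs private and communicate very little. The algorithm of \cite{Alam2018} does this with one-bit signals from a central agent. It extends the single-resource algorithm of \cite{Wirth2014}, which builds on the \emph{additive-increase and multiplicative-decrease (AIMD)} rule of \cite{Chiu1989}. In \cite{Alam2020}, the version with a finite averaging window is modeled as a Markov chain with place-dependent probabilities. Theorem~3 there asserts that this chain has a \emph{unique invariant measure} and the \emph{ergodic property}. That theorem is our subject.

The argument of \cite{Alam2020} estimates products of block matrices and then invokes the uniqueness theorem of \cite{Barnsley1988} and the ergodic theorem of \cite{Elton1987}. Ferraro et al.\ \cite{Ferraro2022} report errors in the modeling and the contraction analysis of \cite{Alam2020}. They treat a modified algorithm, in which the resources are forced to synchronize. Their matrix estimates are shorter, but the probabilistic work is again left to \cite{Barnsley1988}. General results of this type have also been proved by coupling whole trajectories \cite{Kapica2011}, by quasi-compactness and a study of the peripheral spectrum \cite{Ladjimi2017}, and by comparing path measures and applying Birkhoff's theorem \cite{Oliveira2026}. The first two of these methods give geometric rates.

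Our contribution is a proof in which this machinery is replaced by one short computation, Lemma~\ref{lem:contraction}. Take two states at distance $r$. The probability that they must follow different events is at most a constant times $r$. With probability bounded below, they follow the same full back-offs, and their distance drops by a constant times $r$. If closeness is measured by $e^{-Kr}$, the gain is multiplied by $K$ and the loss is not. For large $K$ the gain therefore wins at every distance, and the theorem follows in a few lines.

The ingredients have precedents. The norm and the matrix estimate of Lemma~\ref{lem:matrices} go back to \cite{Wirth2014}. Splitting off the common part of two probability vectors is Doeblin's coupling, used for place-dependent iterations in \cite{Kapica2011}. Lasota and Yorke \cite{Lasota1994} change the metric by a concave function to make such an operator non-expansive, and then prove convergence separately. Contraction for a truncated distance, with separate estimates for near and far pairs, appears in \cite{Hairer2008,Kloeckner2015}. Closest to our method are \cite{Eberle2019,Huang2021}, where concave distances, including ones of exponential shape, are designed to make a Markov kernel contract. We claim only the short route that the distance $1-e^{-Kr}$ gives for the present chain.

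Like Theorem~3 of \cite{Alam2020}, our result concerns the Markov chain. That paper does not write out how the chain selects the resource of the next event. We do so in Section~\ref{sec:matrix}, and we assume no more about this selection than the proof in \cite{Alam2020} uses. No lemma of the cited papers is needed below.

\section{Problem formulation}

There are $n$ agents and $m$ divisible resources, and each resource is measured in units of its capacity. Agent $i$ has a private cost function $f_i$ of its $m$ shares. The algorithm is designed to make the total cost small while allocating every resource fully. The costs enter our analysis only through the back-off probabilities.

\subsection{Notation and assumptions}

We index agents by $i\in\underline{n}=\{1,\dots,n\}$ and resources by $j\in\underline{m}=\{1,\dots,m\}$. The vector of ones in $\R^n$ is $\e$. Fix a window size $T\ge1$.

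\begin{defini}[State space]
Let $\Sigma=\{\mathbf{x}\in\R^n : \mathbf{x}\ge0,\ \e^\top\mathbf{x}=1\}$, let $\Sigma^T$ be its $T$-fold Cartesian power, and let $X=(\Sigma^T)^m$. A state $\z\in X$ consists of blocks $\z^j=(\z^j_1,\dots,\z^j_T)\in\Sigma^T$, for $j\in\underline{m}$.
\end{defini}

The vector $\z^j_t$ stands for the mean allocation of resource $j$ over its last $t$ capacity events. In particular, $\z^j_1$ is its current allocation. Let $\lambda^j_i(\z)$ be the probability that, in state $\z$, agent $i$ backs off at a capacity event of resource $j$.

\begin{assump}[Back-off probabilities]\label{as:lambda}
Each $\lambda^j_i:X\to[0,1]$ is Lipschitz continuous, and $\lambda^j_i\ge\lambda^j_{\min}$ for some constant $\lambda^j_{\min}>0$.
\end{assump}

These are the hypotheses of \cite[Theorem~3]{Alam2020}, with monotonicity omitted. All measures below are Borel probability measures on $X$. We write $\pi(\phi)=\int\phi\,d\pi$ and $\E(\pi)=\int\z\,d\pi(\z)$. For the chain $\bxi(k)$ defined in Section~\ref{sec:matrix}, the goal is to prove that
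\begin{itemize}
\item[(i)] there is exactly one invariant measure $\pi^T$ on $X$, and
\item[(ii)] from every initial state, $\frac1{k+1}\sum_{\ell=0}^k\bxi(\ell)\to\E(\pi^T)$ almost surely.
\end{itemize}
The theorem of \cite{Alam2020} is the case $m=2$.

\section{Multi-resource allocation algorithm}

All agents raise their demands for resource $j$ at a common constant rate until the resource is exhausted. This moment is a \emph{capacity event}, and the central agent announces it. Each agent $i$ then independently multiplies its demand by $\beta^j\in(0,1)$ with probability $\lambda^j_i$, and otherwise keeps it. The increase then resumes. In \cite{Alam2018,Alam2020} the probabilities are
\[
\lambda^j_i=\Gamma^j\,\frac{\partial_j f_i(\overline{x}^1_i,\dots,\overline{x}^m_i)}{\overline{x}^j_i},
\]
where $\Gamma^j$ is a normalizing constant and $\overline{x}^j_i$ is an average allocation. With finite averaging, $\overline{x}^j_i$ is the $i$th entry of $\z^j_T$. We will not use this particular form.

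\section{AIMD matrix for multiple resources}\label{sec:matrix}

We label an event by $\sigma=(j,\bb)$, where $j$ is the resource and $\bb\in\{\beta^j,1\}^n$ lists the factors chosen by the agents. Let $\mathcal{S}$ be the finite set of labels. The event is a \emph{full back-off} of resource $j$ if $\bb=\beta^j\e$.

The capacity released at an event is shared equally before the next event of that resource. The current allocation is therefore multiplied by the \emph{AIMD matrix}
\begin{equation}\label{eq:A}
A_\sigma=\diag(\bb)+\tfrac1n\,\e(\e-\bb)^\top,
\end{equation}
which is non-negative and column stochastic. The whole state is multiplied by the matrix $U_\sigma$ that fixes the blocks of the other resources and acts on block $j$ by
\begin{equation}\label{eq:U}
(U_\sigma\z)^j_t=\tfrac1t\,A_\sigma\z^j_1+\tfrac{t-1}{t}\,\z^j_{t-1},\qquad t=1,\dots,T.
\end{equation}
The last term is absent for $t=1$. These are the matrices $U$ of \cite{Alam2020}, and they map $X$ into $X$.

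Following \cite[(16)]{Alam2020}, the chain moves from $\bxi(k)=\z$ to $\bxi(k+1)=U_\sigma\z$ with a probability $p_\sigma(\z)$ that depends only on $\z$. Let $q^j(\z)$ be the probability that the event concerns resource $j$, so that $\sum_jq^j=1$. Then
\begin{equation}\label{eq:p}
p_\sigma(\z)=q^j(\z)\prod_{i:\,b_i=\beta^j}\lambda^j_i(\z)\prod_{i:\,b_i=1}\bigl(1-\lambda^j_i(\z)\bigr).
\end{equation}
The transition operator is $P\phi(\z)=\sum_{\sigma}p_\sigma(\z)\,\phi(U_\sigma\z)$. A measure $\pi$ is \emph{invariant} if $\pi(P\phi)=\pi(\phi)$ for all continuous $\phi$.

The functions $q^j$ are left implicit in \cite{Alam2020}, but some condition on them is necessary. If $n\ge2$ and $q^2\equiv0$, then the second block never moves, and uniqueness fails whatever the $\lambda^j_i$ are. Let $F^j$ denote the matrix $U_\sigma$ of the full back-off of resource $j$.

\begin{assump}[Order of events]\label{as:order}
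The functions $q^j$ are Lipschitz continuous. Moreover, there is a list $j_1,\dots,j_N$, containing every resource, that is a possible order of full back-offs from every state:
\[
q^{j_s}(F^{j_{s-1}}\cdots F^{j_1}\z)>0\qquad\text{for all }\z\in X\text{ and }s=1,\dots,N.
\]
\end{assump}

Any positive Lipschitz functions $q^j$ satisfy this with $N=m$. The proof in \cite{Alam2020} takes the transition probabilities to be Lipschitz and bounded away from zero, which implies Assumption~\ref{as:order}; see also Remark~\ref{rem:scope}.

\section{Convergence analysis}

\begin{defini}[Norms]
For $\vv\in\R^{mTn}$, let $\norm{\vv^j}_T=\max_t\norm{\vv^j_t}_1$ and $\norm{\vv}=\max_j\norm{\vv^j}_T$.
\end{defini}

In this norm, the compact set $X$ has diameter at most $2$. A \emph{word} is a sequence $h=(\sigma_1,\dots,\sigma_N)\in\mathcal{S}^N$. Its matrix and its probability are
\[
U_h=U_{\sigma_N}\cdots U_{\sigma_1},\qquad
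p_h(\z)=\prod_{s=1}^Np_{\sigma_s}(U_{\sigma_{s-1}}\cdots U_{\sigma_1}\z),
\]
so that $P^N\phi(\z)=\sum_hp_h(\z)\,\phi(U_h\z)$. Each $p_h$ is a finite product of bounded Lipschitz functions. Hence there is $L\ge0$ with
\begin{equation}\label{eq:L}
\sum_h|p_h(\z)-p_h(\w)|\le L\norm{\z-\w}\qquad\text{for all }\z,\w\in X.
\end{equation}
Let $y$ be the word made of the full back-offs of $j_1,\dots,j_N$. By Assumptions~\ref{as:lambda} and~\ref{as:order}, the continuous function $p_y$ is positive on $X$. Hence there is $\eta>0$ with
\begin{equation}\label{eq:eta}
p_y(\z)\ge\eta\qquad\text{for all }\z\in X.
\end{equation}

\begin{lem}[Non-expansive matrices]\label{lem:matrices}
Let $\delta=\min_j(1-\beta^j)/T$. For all $\z,\w\in X$,
\begin{itemize}
\item[(i)] $\norm{U_h\z-U_h\w}\le\norm{\z-\w}$ for every word $h$, and
\item[(ii)] $\norm{U_y\z-U_y\w}\le(1-\delta)\norm{\z-\w}$.
\end{itemize}
\end{lem}

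\begin{proof}
Let $\vv$ be a difference of two states, and let $\sigma=(j,\bb)$. Since $A_\sigma$ is column stochastic, $\norm{A_\sigma\vv^j_1}_1\le\gamma\norm{\vv^j_1}_1$ with $\gamma=1$. For a full back-off we may take $\gamma=\beta^j$, because $\e^\top\vv^j_1=0$ and \eqref{eq:A} give $A_\sigma\vv^j_1=\beta^j\vv^j_1$. By \eqref{eq:U},
\[
\norm{(U_\sigma\vv)^j_t}_1\le\frac{\gamma+t-1}{t}\,\norm{\vv^j}_T\le\Bigl(1-\frac{1-\gamma}{T}\Bigr)\norm{\vv^j}_T .
\]
Thus no event increases the norm of any block, and a full back-off multiplies the norm of its own block by at most $1-\delta$. Both claims follow, since $y$ contains a full back-off of every resource.
\end{proof}

\begin{defini}[Exponential distance]
Let
\[
K=\frac{L+1}{\eta\delta},\qquad d(\z,\w)=1-e^{-K\norm{\z-\w}}.
\]
For a Lipschitz function $\phi:X\to\R$, let $[\phi]$ be the least non-negative constant such that $|\phi(\z)-\phi(\w)|\le[\phi]\,d(\z,\w)$ for all $\z,\w\in X$.
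\end{defini}

This constant is finite, because $d(\z,\w)\ge Ke^{-2K}\norm{\z-\w}$ on $X$. Since $d\le1$, the oscillation $\osc\phi=\max\phi-\min\phi$ is at most $[\phi]$.

\begin{lem}[Contraction]\label{lem:contraction}
Let $\rho=1-e^{-2K}/K\in(0,1)$. Then $[P^N\phi]\le\rho\,[\phi]$ for every Lipschitz function $\phi$.
\end{lem}

\begin{proof}
Fix $\z,\w\in X$, and put
\[
r=\norm{\z-\w},\qquad r_h=\norm{U_h\z-U_h\w},\qquad c_h=\min\{p_h(\z),p_h(\w)\}.
\]
The non-negative weights $p_h(\z)-c_h$ have total $1-\sum_hc_h$, and so do the weights $p_h(\w)-c_h$. Their contributions to $P^N\phi(\z)$ and $P^N\phi(\w)$ therefore differ by at most $(1-\sum_hc_h)\osc\phi$. Hence
\begin{align}
|P^N\phi(\z)-P^N\phi(\w)|
&\le[\phi]\sum_hc_h\bigl(1-e^{-Kr_h}\bigr)+[\phi]\Bigl(1-\sum_hc_h\Bigr)\nonumber\\
&=[\phi]\Bigl(1-\sum_hc_he^{-Kr_h}\Bigr).\label{eq:split}
\end{align}
By \eqref{eq:L} and \eqref{eq:eta}, we have $\sum_hc_h\ge1-Lr$ and $c_y\ge\eta$. By Lemma~\ref{lem:matrices}, we have $r-r_h\ge0$ for all $h$, and $r-r_y\ge\delta r$. So the inequality $e^x\ge1+x$ gives
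\[
\sum_hc_he^{K(r-r_h)}\ge\sum_hc_h+K\sum_hc_h(r-r_h)\ge1-Lr+K\eta\delta r=1+r .
\]
The bracket in \eqref{eq:split} is thus at most $1-(1+r)e^{-Kr}=d(\z,\w)-re^{-Kr}$. This is at most $\rho\,d(\z,\w)$, because $r\ge d(\z,\w)/K$ and $r\le2$.
\end{proof}

\begin{thm}[Unique invariant measure and ergodic property]\label{thm:main}
Let Assumptions~\ref{as:lambda} and~\ref{as:order} hold, and let $T\ge1$.
\begin{itemize}
\item[(i)] The chain has a unique invariant measure $\pi^T$ on $X=(\Sigma^T)^m$. For every Lipschitz function $\phi$, every $\z\in X$, and every $k\ge0$,
\begin{equation}\label{eq:rate}
|P^k\phi(\z)-\pi^T(\phi)|\le[\phi]\,\rho^{\lfloor k/N\rfloor}.
\end{equation}
\item[(ii)] For every initial state $\bxi(0)\in X$ and every continuous function $\phi$, the average $\frac1{k+1}\sum_{\ell=0}^k\phi(\bxi(\ell))$ converges to $\pi^T(\phi)$ almost surely. In particular,
\[
\lim_{k\to\infty}\frac1{k+1}\sum_{\ell=0}^k\bxi(\ell)=\E(\pi^T)\quad\text{almost surely.}
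\]
\end{itemize}
\end{thm}

\begin{proof}
(i) For existence we use the Krylov--Bogolyubov argument. Let $\mu_k$ be the average of the laws of $\bxi(0),\dots,\bxi(k-1)$. If $\phi$ is continuous, then so is $P\phi$, and $|\mu_k(P\phi)-\mu_k(\phi)|\le(\osc\phi)/k$. Since $X$ is compact, the sequence $\mu_k$ has a weak limit point, and this limit point is invariant.

Now let $\pi$ be any invariant measure, and let $\phi$ be Lipschitz. The number $\pi(\phi)=\pi(P^k\phi)$ lies between the minimum and the maximum of $P^k\phi$. The averaging operator $P$ does not increase oscillation, so Lemma~\ref{lem:contraction} gives
\[
|P^k\phi(\z)-\pi(\phi)|\le\osc P^k\phi\le\osc P^{N\lfloor k/N\rfloor}\phi\le[\phi]\,\rho^{\lfloor k/N\rfloor}.
\]
Hence $\pi(\phi)=\lim_kP^k\phi(\z)$ is the same for all invariant $\pi$. Lipschitz functions are uniformly dense in the continuous functions on $X$, so $\pi$ is unique.

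(ii) We use Rajchman's second-moment argument. First let $\phi$ be Lipschitz, and subtract a constant so that $\pi^T(\phi)=0$. By \eqref{eq:rate} we have $|\phi|\le[\phi]$. By the Markov property and \eqref{eq:rate} again,
\[
\bigl|\E\bigl(\phi(\bxi(\ell))\,\phi(\bxi(\ell+s))\bigr)\bigr|
=\bigl|\E\bigl(\phi(\bxi(\ell))\,P^s\phi(\bxi(\ell))\bigr)\bigr|
\le[\phi]^2\rho^{\lfloor s/N\rfloor}.
\]
So $S_k=\sum_{\ell<k}\phi(\bxi(\ell))$ satisfies $\E(S_k^2)\le Ck$, with $C=2N[\phi]^2/(1-\rho)$. The series $\sum_{a\ge1}(S_{a^2}/a^2)^2$ therefore has finite expectation, and so $S_{a^2}/a^2\to0$ almost surely. For $a^2\le k<(a+1)^2$ we have $|S_k-S_{a^2}|\le2a[\phi]$. Thus $S_k/k\to0$ almost surely.

A continuous function is a uniform limit of a sequence of Lipschitz functions, so the result extends to it. The last claim is the case of the coordinate functions.
\end{proof}

\begin{rem}[What the proof uses]\label{rem:scope}
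The form \eqref{eq:p} and the two assumptions served only to show that the $p_\sigma$ are Lipschitz and that \eqref{eq:eta} holds for some word $y$ containing a full back-off of every resource. Theorem~\ref{thm:main} thus holds for any probabilities $p_\sigma$ with these two properties. Both properties are used in \cite{Alam2020} in order to apply \cite{Barnsley1988} and \cite{Elton1987}.

The proof also applies when one step of the chain consists of several events. Suppose, for instance, that the resources are served in a fixed cyclic order and the state is observed once per cycle. Then \eqref{eq:L} and \eqref{eq:eta} hold with $N=1$ and $\eta=\prod_j(\lambda^j_{\min})^n$, by Assumption~\ref{as:lambda} alone. For the synchronized chain of \cite{Ferraro2022}, the analogues of Lemma~\ref{lem:matrices}, \eqref{eq:L}, and \eqref{eq:eta} are stated in Lemma~1 and in the proof of Theorem~6 there. Granted these, our argument replaces the appeal to \cite{Barnsley1988}.
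\end{rem}

\section{Conclusion}

For the Markov model of finite-averaging AIMD in \cite{Alam2020}, we derived the unique invariant measure and the ergodic property from a single contraction inequality. The same inequality gives a geometric rate, whose constant we have not tried to optimize.

In continuous time, the order of capacity events also depends on how long each resource still needs to fill, which the state $\bxi(k)$ does not record. The Markov model replaces this mechanism by a place-dependent choice. We make no claim about the unsynchronized continuous-time process, whose analysis would need a larger state space.

\end{document}
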